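# Curiosity Before the First Reward: Instance-Optimal Exploration with the Perplexity Bonus

Claude

*Autonomous unpublished manuscript*

## Abstract

Curiosity-Driven Exploration (Dai et al., 2025) adds a perplexity (PPL) bonus to Reinforcement Learning with Verifiable Rewards (RLVR). On a hard prompt every rollout is wrong, and this bonus is the only training signal. We ask how long it then takes to find, and to learn, a correct response of base probability $q$. For sampled GRPO with one logit per response, and a bonus normalized by a common length, we answer with an **explicit formula in the partial geometric means of the base distribution**. The usual $1/q$ becomes $q^{-1/b}$ for Zipf tails of exponent $b$, and $q^{-1/2}\log(1/q)$ for geometric tails. The same formula is a lower bound, on every base distribution, for every policy-gradient rule with bounded advantages, including rules that know the answer. The bounds match up to constants whenever the step size is at most $1/\log\log(1/q)$, so the bonus is **instance-optimal**. The common normalizer is necessary. With per-token normalization and lengths in ratio $\ell$, the bonus can delay the first success from $1/q$ steps to $q^{-\ell+o(1)}$ or more.

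## 1 Introduction

RLVR improves a language model by reinforcing those of its own responses that a verifier accepts. If the base model is correct with probability $q$, then GRPO (Shao et al., 2024) waits about $1/q$ rollouts for its first nonzero gradient. This dependence on the base model is unavoidable in the worst case (Foster et al., 2025; Mousavi-Hosseini & Erdogdu, 2026). Worst-case bounds do not say how much an exploration bonus can gain on a given base model, or which bonus gains the most.

Dai et al. (2025) propose a particularly cheap bonus: the clipped negative log-probability per token of the sampled response. They prove that, in one exact policy update, a confident wrong response loses more probability than an unconfident one. This is a comparison between wrong responses. It leaves open whether **repeatedly rearranging the wrong responses brings the right one any closer**.

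There is reason for doubt. GRPO centers its advantages, so an all-wrong group rewards some mistakes exactly as much as it penalizes others. The bonus also keeps no record of what has been tried. One might expect visitation counts or a critic to do much better.

We settle the question for softmax policies with one logit per response.

- Theorem 1 bounds the time to find and to learn the correct response by an explicit functional $\mathcal T$ of the base distribution. It covers the sampled algorithm with finite groups, standard-deviation normalization and bonus clipping.
- Theorem 2 shows that no rule with bounded advantages is essentially faster, on any base distribution. Counts, critics and knowledge of the answer do not help.
- Theorem 3 shows that dividing by each response's own length can make the bonus polynomially worse than no bonus. Dividing by a constant restores Theorem 1.

## 2 Preliminaries: Policy Gradient, GRPO and the PPL Bonus

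Fix a prompt with one correct response $\star$ and wrong responses $1,\dots,N$. Their base probabilities are $q\in(0,1/4]$ and $p_1\ge\dots\ge p_N>0$. We put $p_{N+1}=0$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the group size $G\ge2$.

### 2.1 Response-Level Policy Gradient

The policy is $\pi_t=\mathrm{softmax}(\theta_t)$, and $\theta_0$ is the vector of base log-probabilities. At step $t=0,1,\dots$ we draw $o_1,\dots,o_G$ independently from $\pi_t$ and update

$$
\theta_{t+1}=\theta_t+\frac{\eta}{G}\sum_{j=1}^G A_j\nabla_\theta\log\pi_t(o_j)
=\theta_t+\frac{\eta}{G}\sum_{j=1}^G A_j(e_{o_j}-\pi_t),\qquad 0<\eta\le1. \tag{1}
$$

An advantage rule is **admissible** if $\frac1G\sum_j|A_j|\le1$. It may depend on the whole history, on extra randomness and on the identity of $\star$. It need not be centered.

We study two times, each paired with a rate $\gamma$:

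- $\tau_{\rm find}$ is the number of groups drawn up to and including the first that contains $\star$. Its rate is $\gamma=q$.
- $\tau_{\rm learn}$ is the first $t$ with $\pi_t(\star)\ge1/2$. Its rate is $\gamma=\eta q$.

A statement about $(\tau,\gamma)$ is asserted for both pairs. Without a bonus, GRPO has $\mathbb E\tau\ge c/\gamma$. Indeed, only groups containing $\star$ move the policy, and doubling $\pi(\star)$ takes at least $c/\eta$ of them.

### 2.2 GRPO with the PPL Bonus (Dai et al., 2025)

Let $r(o)=\pm1$ be the verifier reward and $T_o$ the length of $o$. The shaped reward is

$$
\tilde r(o)=r(o)+\omega\min\Big\{\frac1\kappa,\ \frac{\alpha}{T_o}\log\frac1{\pi_t(o)}\Big\}.
$$

GRPO subtracts the group mean and divides by $\mathrm{sd}+\delta$, where the group standard deviation is computed with divisor $G$. Fix a reference length $T$ and set

$$
H=\frac{T}{\kappa\alpha},\qquad J=\frac{2T}{\omega\alpha},\qquad \bar\delta=\frac{\delta T}{\omega\alpha}.
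$$

After rescaling, the advantages are

$$
A_j=\frac{x_{o_j}-\mathrm{mean}(x)}{\mathrm{sd}(x)+\bar\delta},\qquad
x_o=\min\Big\{H,\ \frac{T}{T_o}\log\frac1{\pi_t(o)}\Big\}+J\,\mathbf 1\{o=\star\}. \tag{2}
$$

We call $x_o$ the *score* of $o$, and (1)–(2) **PPL-GRPO**. It is admissible by the Cauchy–Schwarz inequality. The bonus has a **common normalizer** if $T_o=T$ in (2) for all $o$, either because the lengths are equal or because we choose to divide by a constant.

**Assumption 1.** $\omega\le\kappa$, $\ H\ge\log(1/q)$, and $\eta\le\bar\delta\le1$.

The first condition keeps the bonus from reversing the sign of the reward. The second is mild: the values $\kappa=3$, $\alpha=1$ of Dai et al., with $T=3000$, give $H=1000$. The third prevents a step from overshooting and keeps the stabilizer from drowning a difference of one nat. For any $\eta\le1$ it can be met by the choice of $\delta$.

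## 3 The Exploration Time of the PPL Bonus

### 3.1 Challenge of Exploring Without Reward

Update (1) conserves the sum of the logits. A likely mistake can therefore be lowered only by raising other responses, and a response can be raised only about as often as it is sampled. For $n\ge1$ define

$$
g_n=(p_1\cdots p_n)^{1/n},\qquad R_n=\sum_{i>n}p_i,\qquad M_n=ng_n+R_n,\qquad \rho_n=p_{n+1}+\frac{R_n}{n}.
$$

The sequence $\rho_n$ is nonincreasing with $\rho_N=0$. By the AM–GM inequality, $1-q=M_1\ge\dots\ge M_{N+1}=0$. The **exploration time** of the base policy is

$$
\boxed{\ \mathcal T=\frac q\gamma+\sum_{n=1}^N\frac{M_n-M_{n+1}}{\gamma+\eta\rho_n}.\ } \tag{3}
$$

Deleting the terms $\eta\rho_n$ gives exactly $1/\gamma$, the cost without a bonus.

**Intuition.** Call $e^{\theta_o}$ the weight of $o$. If the $n$ largest wrong logits are replaced by their average, the total wrong weight falls to $M_n$. The probability of $\star$ then rises to $q/(q+M_n)$, although its logit has not moved. There are two ways to flatten further. Response $n+1$ can be drawn about $1/\eta$ times, after which its growth feeds itself. Alternatively, the whole tail can be drawn about $n/\eta$ times. These routes have combined rate $\eta\rho_n$, and they race against success at rate $\gamma$.

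### 3.2 What Actor Curiosity Achieves

**Theorem 1.** *Under Assumption 1, PPL-GRPO with a common normalizer satisfies, for every base policy,*

$$\mathbb E\,\tau\le C\,\mathcal T .$$

The proof is in Appendix B. The constant is polynomial in $G$ and does not depend on $N$, $q$, $\eta$ or $\omega$.

Centered advantages leave unsampled logits fixed. Hence the bound on $\tau_{\rm find}$ also holds with several correct responses of total probability $q$.

### 3.3 What Any Bonus Can Achieve

**Theorem 2.** *For every base policy and every admissible rule, with probability at least $0.9$,*

$$\tau\ \ge\ c\,\exp\Big(-2\sqrt{\eta\log\log(1/q)}\Big)\,\mathcal T .$$

The proof is in Appendix C. If $\eta\log\log(1/q)\le1$, then in the setting of Theorem 1 we obtain

$$
\mathbb E\,\tau(\text{PPL-GRPO})\ \asymp\ \mathcal T\ \asymp\ \inf_{\text{admissible rules}}\mathbb E\,\tau ,
$$

where the rule in the infimum may be tailored to the instance. For $q\ge e^{-1000}$ this covers all $\eta\le0.14$. For any $\eta\le1$, the gap is at most a factor $(\log(1/q))^{o(1)}$.

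Advantages bounded by a constant $A>1$ are covered by replacing $\eta$ with $A\eta$, provided $A\eta\le1$. This changes $\mathcal T$ by at most a factor $A$. The lower bound thus applies to bounded count bonuses, and to the response-level form of the multi-head critic bonus of Dai et al. when its heads are bounded.

### 3.4 The Cost of Per-Token Normalization

With unequal lengths, a short likely response can have higher perplexity than a long unlikely one. The bonus then moves logit mass toward the likelier response. The total wrong weight grows, and every unsampled response is suppressed.

**Theorem 3.** *Fix $G$, $\eta$, a rational $\ell>1$ and $\ell'<\ell$. There is a sequence of base policies with $q\to0$, whose responses have lengths $T$ and $\ell T$, with the following property. Whenever Assumption 1 holds and $H\ge3\ell\log(1/q)$, PPL-GRPO satisfies*

$$\mathbb P\big(\tau_{\rm find}\ge q^{-\ell'}\big)\to1 .$$

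The proof is in Appendix D. A length ratio of two can thus nearly square the waiting time of plain sampling. Update (1) has no factor $1/T_o$ in the loss, so the slowdown comes from the bonus alone.

## 4 Examples

Table 1 evaluates (3) for the learning time. In the first two rows, $q\asymp p_m$ for some rank $m\le N$. In the third, the base model emits $T$ independent bits with mean $\mu$, and $\star$ has $k=\lfloor\phi T\rfloor$ ones, where $\mu<\phi<1/2$. Constants may depend on $b$, $\mu$ and $\phi$. The calculations are in Appendix E.

| Base policy | Order of $\eta\mathcal T$ | Draws needed by sampling without replacement |
|---|---|---|
| Zipf, $p_i\propto i^{-b}$, $b>1$ | $q^{-1/b}$ | $q^{-1/b}$ |
| Geometric, $p_i\propto2^{-i}$ | $q^{-1/2}\log(1/q)$ | $\log(1/q)$ |
| Independent tokens | $\binom Tk$ | $\binom Tk$ |

*Table 1. Without a bonus, $\eta\,\mathbb E\tau_{\rm learn}\ge c/q$ in every row.*

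We note three consequences.

- **The gain can be exponential in the length.** In the third row, $\binom Tk=q^{-1}\exp(-T\,\mathrm{KL}(\phi\|\mu)+O(\log T))$.
- **Heavy tails make a record of past attempts unnecessary.** At constant step size, the bonus matches sampling without replacement in the first and third rows. In the second row no admissible rule comes close.
- **A collapsed policy cannot be reopened quickly.** Since $\rho_n\le2R_1$, we have $\eta\mathcal T\ge c/(1-p_1)$. Theorem 2 applies this obstruction to every bounded bonus.

## 5 Related Work

### 5.1 Likelihood-Based Shaping in RLVR

The closest result is the one-step calibration theorem of Dai et al. (2025). He et al. (2025) upweight unlikely correct responses. Feng et al. (2025) derive confidence-dependent penalties for all-wrong groups from a likelihood objective. Li et al. (2026) and Jin et al. (2026) shape rewards or advantages by perplexity or surprisal. To our knowledge, none of these works bounds the time to the first success.

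Wang (2026) and Gwak & Ritter (2026) observe that group normalization amplifies a small auxiliary reward when the main rewards tie. This effect is why $\omega$ is absent from Theorem 1. Liu et al. (2025) identify a length bias in the GRPO loss, which is a different mechanism from that of Theorem 3.

### 5.2 Limits of Policy-Gradient Exploration

Mei et al. (2020) show that softmax policy gradient escapes slowly from poor initializations, and Mei & Osband (2026) speed up escape for gated population-gradient dynamics. Hu et al. (2025) compute the one-step change in correct mass under sampled updates. Phan et al. (2026) bound learning time in a two-response model with external guidance.

Foster et al. (2025) and Mousavi-Hosseini & Erdogdu (2026) prove worst-case bounds in terms of the base model's coverage. The latter obtain an essentially minimax-optimal $1/q$ dependence for linear autoregressive policies. Our policy class is simpler. Within it, the bounds match on every instance and can lie far below $1/q$.

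Several ingredients of the proofs are classical. Conservation of the logit sum is folklore. Random averaging is familiar from gossip algorithms (Boyd et al., 2006), although here the averaged values determine the sampling rates. Our clock is a discrete version of the embedding of urns in continuous time (Athreya & Karlin, 1968).

## 6 Conclusion and Future Work

With a common normalizer, the PPL bonus averages the logits of sampled mistakes. For response-level softmax policies and small steps, this is as fast as any bounded advantage rule up to constants, and (3) gives its cost. Per-token normalization can reverse the effect, which suggests testing a constant normalizer in practice.

The results concern a single prompt and plain gradient steps, and we report no experiments. Token-level and shared parameterizations obey different conservation laws and are not covered. We also leave open whether the exponent $\ell$ in Theorem 3 is the worst possible.

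## A Details on the Update

We write $\mathbb E_t$ for expectation given the history before step $t$, and $\Delta$ for the change during that step. We use $\log_+=\max(\log,0)$ and often omit time indices. Put

$$
w_o=e^{\theta_o},\qquad W=\sum_{i=1}^Nw_i,\qquad Z=W+w_\star,\qquad S_t=\sum_{t'<t}\frac1{Z_{t'}} .
$$

We call $S_t$ the *clock*. Since $S_{t+1}$ is known before step $t$, the time $\xi(s)=\sup\{t:S_t\le s\}$ is a stopping time.

Put $u_0=0$ and $u_n=1/(\gamma+\eta\rho_n)$. Then $u_n$ is nondecreasing, $u_N=1/\gamma$, and

$$
\mathcal T-\frac q\gamma=\sum_{n=1}^N(M_n-M_{n+1})u_n=\sum_{n=1}^NM_n(u_n-u_{n-1}). \tag{4}
$$

Under an admissible rule, a response that is not drawn moves by at most $\eta\pi(o)$. It is drawn with probability at most $G\pi(o)$. Hence

$$
\sum_o\Delta\theta_o=0,\qquad|\Delta\theta_o|\le\eta,\qquad\mathbb E_t|\Delta\theta_o|\le2G\eta\,w_o/Z. \tag{5}
$$

Now consider PPL-GRPO. Let $\nu_o$ be the fraction of the group equal to $o$, and let $\lambda=\eta/(\mathrm{sd}(x)+\bar\delta)\le1$. Then

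$$
\Delta\theta_i=\lambda\sum_o\nu_i\nu_o(x_i-x_o). \tag{6}
$$

**Lemma A.1.** *Let $c_0=1/(2G^2)$.*

*(a) Suppose $i$ has the top score in the group, $o$ has the bottom score, and $x_i-x_o\ge1$. Then $\Delta\theta_i\ge\lambda\nu_i\nu_o(x_i-x_o)\ge c_0\eta$.*

*(b) Let $I$ be a set of wrong responses with $T_i=T$. Their new logits are $P\theta_I+v$, where $v_i=\lambda\sum_{o\notin I}\nu_i\nu_o(x_i-x_o)$ and $P$ is a symmetric stochastic matrix. Off-diagonal entries of $P$ vanish unless both responses were drawn.*

*Proof.* For (a), use $\mathrm{sd}(x)\le(x_i-x_o)/2$, $\bar\delta\le1$ and $\nu_i\nu_o\ge G^{-2}$. For (b), the score on $I$ is a nonincreasing 1-Lipschitz function of the logit. So $x_i-x_j=c_{ij}(\theta_j-\theta_i)$ with $c_{ij}=c_{ji}\in[0,1]$. Take $P_{ij}=\lambda\nu_i\nu_jc_{ij}$ for $i\ne j$. These entries have row sums at most one, and the diagonal supplies the rest. ∎

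## B Proof for the Upper Bound (Theorem 1)

**Step 1: monotonicity.** Assumption 1 gives $J\ge2H\ge H+1$, so $\star$ outscores every wrong response by at least one. Thus $w_\star$ never decreases, and Lemma A.1(b) with $I=\{1,\dots,N\}$ has $v\le0$. By Jensen's inequality, $\sum_if(\theta_i)$ never increases when $f$ is convex and nondecreasing. In particular, $W$ is nonincreasing and $\pi(\star)$ is nondecreasing.

We use the Tomić–Weyl theorem (Marshall et al., 2011, Chapter 4). It states that $\sum f(y_i')\le\sum f(y_i)$ for all convex nondecreasing $f$ if and only if, for every $k$, the $k$ largest entries of $y'$ sum to at most the $k$ largest entries of $y$.

Replacing the $n$ largest entries of each vector by their average preserves these inequalities between partial sums. Taking $f=\exp$, the sorted current weights $w_{(1)}\ge\dots\ge w_{(N)}$ therefore satisfy

$$
n\big(w_{(1)}\cdots w_{(n)}\big)^{1/n}+\sum_{i>n}w_{(i)}\le M_n\qquad(n\le N). \tag{7}
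$$

**Step 2: reduction to the clock.** We first show that

$$\mathbb E S_\tau\le C/\gamma. \tag{8}$$

For $\tau_{\rm find}$, this holds because step $t$ draws $\star$ with probability at least $q/Z_t$. Before $\tau_{\rm learn}$, the first draw is $\star$ and the second is wrong with probability at least $\pi(\star)/2$. Lemma A.1(a) then gives $\mathbb E_t\Delta(1/w_\star)\le-c_0\eta/(4Z)$, and optional stopping gives (8).

Fix the constants

$$
\epsilon=\frac{c_0}{300G^2},\qquad\beta=e^{-8}\epsilon,\qquad K=2\Big(1+\frac{12eG}{c_0}\Big).
$$

Let $\tau'$ be the minimum of $\tau$ and the first time that $\pi(\star)\ge\epsilon$. Between $\tau'$ and $\tau_{\rm find}$, each step draws $\star$ with probability at least $\epsilon$. Between $\tau'$ and $\tau_{\rm learn}$, each step raises the log-odds of $\star$ by at least $c_0\eta$ with probability at least $\epsilon/2$. In both cases $\mathbb E(\tau-\tau')\le Cq/\gamma$.

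For $j\ge0$ define

$$
z_j=K^{-j},\qquad\sigma_j=\tau'\wedge\inf\{t:W_t\le z_j\},\qquad s_j=\mathbb ES_{\sigma_j}.
$$

Thus $s_0=0$. For $\sigma_{j-1}\le t<\sigma_j$ we have $Z_t\le2W_t\le2z_{j-1}$. Hence

$$\mathbb E\tau'\le2K\sum_{j\ge1}z_js_j. \tag{9}$$

Let $n_j$ be the least index with $M_{n_j}\le\beta z_j$, so that $2\le n_j\le N+1$. We will prove

$$
s_j\le\frac K2s_{j-1}+Cu_{n_j-1}+C\sum_{2\le i<n_j}\frac{M_{i-1}-M_i}{M_i}\,u_{i-1}. \tag{10}
$$

Fix $j\ge1$ and write $z=z_j$ and $n=n_j$. If $\eta\rho_{n-1}\le\gamma$, then (10) follows from (8). So assume $\eta\rho_{n-1}>\gamma$. Then $n\le N$, $\rho_{n-1}>q$, and $1/(\eta\rho_i)\le2u_i$ for all $1\le i<n$.

**Step 3: light responses drift upward.** Let $a=e^5\beta z/n$. Since $M_n\ge np_n+R_n=(n-1)\rho_{n-1}$,

$$a\ge e^5M_n/n\ge\max(p_n,2q). \tag{11}$$

Call a wrong response *light* if $w_i\le ea$ and *heavy* if $w_i\ge e^3a$. By (7) and (11), fewer than $n$ wrong responses fail to be light.

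Let $t<\sigma_j$, so that $z<Z\le2$. Then $\log(Z/a)\le\log(1/q)\le H$. Hence every light response outscores every heavy one by at least two, even after clipping. By (7), the wrong responses that are not heavy have total weight at most $ne^3a+M_n\le2\epsilon z$. A draw is therefore heavy with probability at least $1-3\epsilon$.

For light $i$, let $U_i$ be the event that $i$ is drawn once and all other draws are heavy. Its probability is at least $G\pi(i)(1-3\epsilon)^{G-1}\ge\pi(i)$, and on it $\Delta\theta_i\ge c_0\eta$.

For $\theta_i$ to decrease, the group must contain $i$ and another draw that is not heavy. This has probability at most $3G^2\epsilon\,\pi(i)$. So for light $i$,

$$
\mathbb E_t(\Delta\theta_i)_+\ge c_0\eta\frac{w_i}Z,\qquad
\mathbb E_t(\Delta\theta_i)_-\le\frac{c_0\eta}{100}\frac{w_i}Z. \tag{12}
$$

**Step 4: the diffuse case, $R_{n-1}\ge(n-1)p_n$.** Define

$$
\Phi=\sum_i\log_+\frac{w_i}{e^2a},\qquad\tilde p_i=\min(p_i,p_n),\qquad\psi_i=\Big(\frac{\tilde p_i}{w_i}-1\Big)_+ .
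$$

By Step 1, $\Phi$ never increases. On $U_i$, the heavy draws keep weight at least $e^2a$ and $i$ keeps weight at most $e^2a$. Conservation then gives $\Delta\Phi=-\Delta\theta_i$. The events $U_i$ are disjoint, so for $t<\sigma_j$,

$$\mathbb E_t\Delta\Phi\le-\frac{c_0\eta}Z\sum_{i\text{ light}}w_i .$$

If $i$ is not light, then $\psi_i=0$ before and after the step. If $i$ is light, (12) bounds the expected increase of $\psi_i$ by $(e/100)c_0\eta\tilde p_i/Z$.

Each light $i$ also contributes an expected decrease of at least $c_0\eta\tilde p_i/(eZ)$. This comes from $\Phi$ if $w_i>\tilde p_i/e$, and from $\psi_i$ by (12) otherwise. Since $1/e-e/100>1/3$,

$$
\mathbb E_t\Delta\Big(\Phi+\sum_i\psi_i\Big)\le-\frac{c_0\eta}{3Z}\sum_{i\text{ light}}\tilde p_i\le-\frac{c_0\eta R_{n-1}}{3Z}.
$$

The last inequality holds because $\sum_i\tilde p_i=(n-1)p_n+R_{n-1}$, and at most $n-1$ terms, each at most $p_n$, are omitted.

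On $\{\sigma_{j-1}<\sigma_j\}$ we have $\Phi\le W/a\le Kz/a\le Cn$ at time $\sigma_{j-1}$. Also $\psi_i$ starts at zero, and (5) gives $\mathbb E_t\Delta\psi_i\le2eG\eta\tilde p_i/Z$ at all times. Since $\sum_i\tilde p_i\le2R_{n-1}$, optional stopping yields

$$
\frac{c_0\eta R_{n-1}}3(s_j-s_{j-1})\le Cn+4eG\eta R_{n-1}s_{j-1}.
$$

In this case $n/R_{n-1}\le4/\rho_{n-1}$, so (10) follows from the choice of $K$.

**Step 5: the concentrated case, $R_{n-1}<(n-1)p_n$.** For $i\le n$ define

$$d_i=\min\{5n,\log_+(a/w_i)\},\qquad V_i=d_i/w_i .$$

By (7) and (11), $\sum_{i\le n}\log(a/w_i)\ge5n$. Hence $\sum_{i\le n}d_i\ge5n$.

As a function of $\theta_i$, $V_i$ is nonincreasing. Consider its absolute slope within distance one of the current logit, and apply (12) for $t<\sigma_j$.

- If $d_i\ge2$, the slope lies between $d_i/(2ew_i)$ and $2ed_i/w_i$. Hence $\mathbb E_t\Delta V_i\le-c_0\eta d_i/(10Z)$.
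- If $d_i<2$ and $i$ is light, the slope is at most $4e/w_i$. Hence $\mathbb E_t\Delta V_i\le c_0\eta/(5Z)$.
- If $i$ is not light, $V_i$ stays zero.

In all cases $\mathbb E_t\Delta V_i\le c_0\eta(4-d_i)/(10Z)$. So $\sum_{i\le n}V_i$ has drift at most $-c_0\eta n/(10Z)$. Optional stopping from time zero gives

$$
s_j\le\frac C\eta\sum_{i\le n}\frac{\min\{5n,\log_+(a/p_i)\}}{np_i}. \tag{13}
$$

Minimality of $n$ gives $\beta z<M_{n-1}\le2(n-1)g_{n-1}$, so $a\le e^6g_{n-1}$. The term $i=n$ and the terms with $g_{n-1}<e^2p_i$ therefore contribute at most $13/p_n\le26/\rho_{n-1}$ to the sum.

Take any remaining $i<n$ and put $y=\log(g_i/p_i)$. Then $y\ge\log(g_{n-1}/p_i)\ge2$, so $i\ge2$ and $\log_+(a/p_i)\le4y$. From $g_{i-1}=g_ie^{y/(i-1)}$ we get

$$M_{i-1}-M_i=(i-1)g_{i-1}+p_i-ig_i\ge g_i(y-1)\ge g_iy/2 .$$

Moreover,

$$R_i\le(i-1)\rho_{i-1}\le(n-1)p_i+R_{n-1}\le2(n-1)p_i .$$

Since $M_i\ge M_{n-1}\ge e^2(n-1)p_i\ge2R_i$, we have $M_i\le2ig_i$. Therefore

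$$
\frac{M_{i-1}-M_i}{M_i\,\rho_{i-1}}\ge\frac y{4i}\cdot\frac{i-1}{2np_i}\ge\frac y{16np_i}.
$$

Substituting into (13) proves (10).

**Step 6: summation.** We have $n_j>i$ exactly when $\beta z_j<M_i$, so $\sum_{j:n_j>i}z_j\le2M_i/\beta$. Multiply (10) by $z_j$ and sum over $j$.

The series $\sum_jz_js_j$ is finite by (8), and the first term of (10) contributes half of it. Writing $u_{n_j-1}=\sum_{1\le i<n_j}(u_i-u_{i-1})$, we obtain

$$
\sum_jz_js_j\le C\sum_{i=1}^NM_i(u_i-u_{i-1})+C\sum_{i=2}^N(M_{i-1}-M_i)u_{i-1}\le C\mathcal T
$$

by (4). Together with (9) and the bound on $\mathbb E(\tau-\tau')$, this proves Theorem 1. ∎

## C Proof for the Lower Bound (Theorem 2)

The only properties of the rule that we use are those in (5).

**Lemma C.1.** *Let $I$ be a set of responses whose base probabilities are at most $b$ and sum to $R$. Put $D=\sum_{o\in I}\min(w_o,b)$. Except with probability $C\eta bs$, we have $R/2\le D_t\le2R$ for all $t\le\xi(s)$.*

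*Proof.* Only responses with $w_o\le eb$ can change $D$. By (5),

$$\mathbb E_t|\Delta D|\le\frac{2eG\eta}Z\sum_{o\in I:\,w_o\le eb}w_o^2\le\frac{2e^3G\eta bD}Z .$$

Stop at $\xi(s)$ or when $D$ leaves the interval. The expected total variation of $D$ up to then is at most $4e^3G\eta bsR$. Leaving requires variation $R/2$, so Markov's inequality applies. ∎

Set

$$
L=\log\frac1q,\qquad k=\max\Big\{1,\sqrt{\frac{\log L}\eta}\Big\},\qquad\Lambda=100eL^{1/k},\qquad h=\frac{c_1e^{-k\eta}}\Lambda,
$$

where $c_1\le1/(2G)$ is a sufficiently small constant. Then $h\ge c\exp(-2\sqrt{\eta\log L})$.

**Step 1: the correct response stays small.** Let $\mathcal E_\star$ be the event that $w_\star\le2q$ for all $t\le\xi(h/\gamma)$. For $\tau_{\rm find}$, require also that no step $t<\xi(h/\gamma)$ draws $\star$.

By Lemma C.1 with $I=\{\star\}$ and $b=3q$, the first requirement fails with probability at most $Ch$. The second adds at most $2Gq\cdot h/q=2Gh$. Thus $\mathbb P(\mathcal E_\star^c)\le1/50$.

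**Step 2: the tail absorbs little logit mass.** Fix $n\le N$ and put $s=hu_n$ and $b=\Lambda/(\eta u_n)$. Then

$$b\ge\Lambda\rho_n,\qquad b\ge q,\qquad\eta bs=c_1e^{-k\eta}.$$

Define

$$
D=\sum_{i>n}\min(w_i,b),\qquad Y=\sum_{i>n}\log\frac{\min(w_i,b)}{p_i},\qquad Q=\sum_{i>n}\min\Big(1,\frac{w_i}b\Big)^k .
$$

Let $\mathcal E_n$ be the event that $R_n/2\le D\le2R_n$, $Y\le n$ and $Q\le n/L$ for all $t\le\xi(s)$.

The condition on $D$ fails with probability at most $Cc_1$, by Lemma C.1.

Next, $Y_0=0$ and $\mathbb E_t(\Delta Y)_+\le2G\eta D/Z$. While $D\le2R_n$, the expected total increase of $Y$ is at most $4G\eta sR_n\le4Gc_1n$. So the condition on $Y$ adds failure probability at most $4Gc_1$.

Finally, only terms with $w_i<b$ can increase $Q$. By (5),

$$\mathbb E_t\Delta Q\le\frac{2Gke^{k\eta}\eta b}ZQ\le\frac k{sZ}Q .$$

Hence $Q_te^{-kS_t/s}$ is a nonnegative supermartingale. Its initial value is at most $(R_n/b)(p_{n+1}/b)^{k-1}\le n\Lambda^{-k}$. By the maximal inequality, the condition on $Q$ fails with probability at most $Le^k\Lambda^{-k}\le1/100$.

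For small $c_1$ we conclude that $\mathbb P(\mathcal E_n^c)\le1/50$.

**Step 3: the wrong weight stays large.** We claim that on $\mathcal E_n\cap\mathcal E_\star$,

$$W_t\ge e^{-3}M_n\qquad\text{for all }t\le\xi(hu_n). \tag{14}$$

This is clear if $W_t>1$. Otherwise every wrong response has $w_i\le1$, so $\sum_{i>n}\log_+(w_i/b)\le LQ\le n$. The logits of $\star$ and of the responses $i>n$ have then gained at most $\log2+Y+n\le3n$ in total.

By conservation, the logits of $1,\dots,n$ have lost at most $3n$. The AM–GM inequality gives $\sum_{i\le n}w_i\ge e^{-3}ng_n$. Adding $\sum_{i>n}w_i\ge R_n/2$ proves (14).

**Step 4: summation.** We always have $\tau\ge q/(2\gamma)$. For $\tau_{\rm learn}$, this is because the log-odds of $\star$ must rise by at least $\log3$ in steps of at most $2\eta$.

Let $m$ be the largest index with $M_m>2e^3q$, or zero if there is none. By (4),

$$\Sigma:=\sum_{n\le m}M_n(u_n-u_{n-1})\ge\mathcal T-(1+2e^3)q/\gamma .$$

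If $m=0$ we are done. Otherwise, on $\mathcal E_m\cap\mathcal E_\star$ we have $\tau\ge\xi(hu_m)+1$. For $\tau_{\rm find}$ this is part of $\mathcal E_\star$, and for $\tau_{\rm learn}$ it follows from (14), which gives $W>w_\star$.

If $\xi(hu_m)=\infty$ there is nothing more to prove. Otherwise, step $t$ occupies a clock interval of length $1/Z_t$, so

$$
\tau\ge\int_0^{hu_m}Z_{\xi(v)}\,dv\ge e^{-3}h\sum_{n\le m}M_n(u_n-u_{n-1})\mathbf 1_{\mathcal E_n}.
$$

By Markov's inequality, the last sum is at least $\Sigma/2$ except with probability $2/50$. Thus, with probability at least $1-4/50$,

$$\tau\ge\max\Big\{\frac q{2\gamma},\ \frac{h\Sigma}{2e^3}\Big\}\ge ch\mathcal T. \qquad∎$$

## D Proof for the Length Normalization Theorem (Theorem 3)

In this appendix, constants may depend on $G,\eta,\ell,\ell'$, and $n\to\infty$. Choose $\varepsilon>0$ with $2\varepsilon<\ell-1$ and $(\ell-\varepsilon)/(1+2\varepsilon)>\ell'$.

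Take $n$ *short* wrong responses, each of length $T$ and probability $1/(2n)$. Take $m=\lceil n^{1+2\varepsilon}\rceil$ *long* responses, each of length $\ell T$ and probability $q=1/(2m)$. One of the long responses is $\star$. Put $s=n^{1+\varepsilon}$ and $\chi=\min\{\xi(s),\lceil n^\ell\rceil\}$.

**Step 1: long responses are rarely drawn.** Fix a long response. Conditionally on the history at any stopping time, the probability that a later step $t<\chi$ draws it at weight at most $q$ is at most $Gqs\le Gn^{-\varepsilon}$. Its weight equals $q$ until it is first drawn.

Fix an integer $k>(1+2\varepsilon)/\varepsilon$. By Markov's inequality and a union bound, with probability $1-o(1)$ none of the following happens before $\chi$:

- $\star$ is drawn;
- at least half of the long responses are drawn;
- some long response is drawn at weight at most $q$ in $k$ different steps.

Stop the process if one of them happens. Until then, each long response has weight at least $q'=e^{-k}q$, and the wrong long responses have total weight at least $1/5$.

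**Step 2: a rising level.** Let $a^\circ=e^{-8\ell}q'n^{\ell-1}$, which exceeds $1/(2n)$ for large $n$. For a level $a$, define

$$d_i=\log_+(a/w_i),\qquad\Psi=\sum_{i\text{ short}}d_i^2 .$$

Start with $a=1/(2n)$. Before each step, replace $a$ by $ea$ for as long as $\Psi\le16n$ and $ea\le a^\circ$. Each replacement leaves $\Psi\le25n$, by the triangle inequality. There are at most $\ell\log n$ replacements.

We show by induction that $\Psi\le25n$ and that every short weight is at least $1/(2n)$. The bound on $\Psi$ and the AM–GM inequality give

$$Z\ge e^{-5}na. \tag{15}$$

For short $i$ with $w_i\le ea$ and long $j$, it follows that

$$
\ell\log\frac Z{w_i}-\log\frac Z{w_j}\ge(\ell-1)(\log n-5)-\ell+\log\frac{q'}{a^\circ}\ge\ell .
$$

So before clipping, $i$ outscores every wrong long response by at least one. After clipping, its score is still at least theirs.

Apply Lemma A.1(b) to the short responses, in a step that does not draw $\star$. Those with $w_i\le ea$ have $v_i\ge0$, and the others keep weight above $a$. This preserves the lower bound on short weights. With $f(\theta)=(\log a-\theta)_+^2$, Jensen's inequality also gives

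$$
\Gamma_i:=\sum_jP_{ij}f(\theta_j)-f(\theta_i+\Delta\theta_i)\ge0,\qquad\Delta\Psi=-\sum_i\Gamma_i .
$$

This completes the induction.

**Step 3: the level rises quickly.** Suppose that $\Psi>16n$ and $Z\le n^\ell$. For large $n$, the assumption on $H$ ensures that no wrong score is clipped. We claim that $\Psi$ drops by at least $c_0\eta$ with probability at least $c/(Z\log^2n)$. Let $B$ be the set of short responses with $d_i\ge1$.

*Case $\pi(B)\ge1/2$.* With probability at least $2^{1-G}/(5Z)$, the first draw is a wrong long response and the others lie in $B$. The top scorer $i$ then has $v_i\ge c_0\eta$ by Lemma A.1(a), and $(P\theta)_i\le\log a-1$. Hence $\Gamma_i\ge c_0\eta$.

*Case $\pi(B)<1/2$.* Since $\pi(\star)\le2q$, the wrong responses outside $B$ have probability at least $1/3$. Every $d_i$ is at most $\ell\log n$. So at least $7n/(\ell\log n)^2$ short responses have $d_i\ge3$, and each has weight at least $1/(2n)$.

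With probability at least $c/(Z\log^2n)$, the first draw is such an $i$ and the others are wrong and outside $B$. Then $c_0\eta\le\Delta\theta_i\le1$, and

$$f(\theta_i)-f(\theta_i+\Delta\theta_i)\ge(2d_i-1)\Delta\theta_i .$$

The other short draws have $d_j<1$, and $v_i\ge0$, so

$$f(\theta_i)-\sum_jP_{ij}f(\theta_j)\le(d_i+1)\sum_jP_{ij}(\theta_j-\theta_i)\le(d_i+1)\Delta\theta_i .$$

Subtracting gives $\Gamma_i\ge(d_i-2)\Delta\theta_i\ge c_0\eta$. This proves the claim.

**Step 4: counting steps.** Replacements of the level add $O(n\log n)$ to $\Psi$ in total. By Step 3, the steps with $\Psi>16n$ and $Z\le n^\ell$ use expected clock time $O(n\log^3n)=o(s)$. The steps $t<\chi$ with $Z>n^\ell$ use clock time at most two. At every other step $ea>a^\circ$, so (15) gives $Z\ge cqn^\ell$.

If $\chi=\xi(s)$, then $S_\chi\ge s-2$ because $Z\ge1/2$. Outside an event of probability $o(1)$, the steps with $Z\ge cqn^\ell$ then use clock time at least $s/2$. There are thus at least $cqn^\ell s/2\ge c'n^{\ell-\varepsilon}$ of them. If $\chi\ne\xi(s)$, then $\chi\ge n^\ell$.

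Hence, with probability $1-o(1)$, we have $\tau_{\rm find}>\chi\ge c'n^{\ell-\varepsilon}$. This exceeds $q^{-\ell'}$ for large $n$. ∎

## E Details on the Examples

Put $y_n=\log(g_n/p_{n+1})$ for $n<N$. From $g_{n+1}=g_ne^{-y_n/(n+1)}$ we get $M_n-M_{n+1}\le g_ny_n$. For $\gamma=\eta q$ and any $m\le N$, it follows that

$$
\frac{M_m}{q+\rho_m}\le\eta\mathcal T-1\le\frac{M_m}q+\sum_{n<m}y_ne^{y_n}. \tag{16}
$$

**Zipf tails.** Since $(n+1)^n\le e^nn!$, we have $y_n\le b$. Also $M_m\asymp mq$ and $\rho_m=O(q)$. So (16) gives $\eta\mathcal T\asymp m\asymp q^{-1/b}$.

**Geometric tails.** Here $y_n=\frac{n+1}2\log2$, $M_m\asymp m2^{-m/2}$ and $\rho_m=O(q)$. So $\eta\mathcal T\asymp m2^{m/2}\asymp q^{-1/2}\log(1/q)$.

**Independent tokens.** Let $m$ be the number of wrong strings with at most $k$ ones. For $j\le k$,

$$\binom T{j-1}\Big/\binom Tj\le\frac\phi{1-\phi}<1 .$$

Hence $m\asymp\binom Tk$. For $n\le m$, the same bound shows that the mean number of ones among the $n$ likeliest wrong strings is within $O(1)$ of the number in the $n$-th. Thus $y_n=O(1)$.

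Since $\phi>\mu$, the binomial probabilities beyond $k$ decay geometrically, so $R_m=O(mq)$. Then $M_m\asymp mq$ and $\rho_m=O(q)$, and (16) gives $\eta\mathcal T\asymp m$.

**Sampling without replacement.** Response $i$ precedes $\star$ with probability $p_i/(p_i+q)$. The expected number of draws is therefore $1+\sum_ip_i/(p_i+q)$, which has order $m$ in all three examples.
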